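\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[breaklinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ka}{\varkappa}
\newcommand{\ep}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\dd}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\title{Homoclinic orbits and a regime of almost global intermittent
synchronization in populations of pulse-coupled oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ globally pulse-coupled oscillators with coupling strength $\ka$
and the unimodal phase response curves $Z_\beta$, $0<\beta<1$, of L\"ucken and
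Yanchuk. For $\beta\ne1/2$ and $N\ge20\ka/|1-2\beta|$ we determine all orbits
homoclinic to the one-cluster state. For $1/3\le\beta<1/2$, $N\ge50$ and
$\ka\le c_0(1-2\beta)$, with an absolute constant $c_0>0$, we prove that almost
every orbit approaches the homoclinic set. Such an orbit synchronizes in time
average, but does not converge to the one-cluster state.
\end{abstract}

\section{Introduction}

Neurons, cardiac pacemaker cells and fireflies influence each other by short
pulses, and large groups of them can adopt a common rhythm \cite{PRK}. The usual
explanation is that the synchronous state is stable. However, a population can
look synchronized nearly all the time although this state is unstable. Some
oscillators then escape from the group, gain one full turn, and join it again
from behind. In the phase space, such an excursion follows a homoclinic orbit of
the synchronous, or one-cluster, state.

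This paper deals with two questions: which excursions are possible, and which
initial conditions are attracted by them? We study both for a family of phase
response curves (PRCs) $Z_\beta$, $0<\beta<1$, whose maximum lies in the second
half of the period when $\beta<1/2$. Let $N$ be the population size and $\ka$
the coupling strength. For $\beta\ne1/2$ and $N\ge20\ka/|1-2\beta|$, we show that
a nonsynchronous state is homoclinic exactly when one of its clusters contains
at least an explicit fraction of the population (Theorem~\ref{thm1}). For
$1/3\le\beta<1/2$, $N\ge50$ and weak coupling, we show that the homoclinic set
attracts almost every initial condition (Theorem~\ref{thm2}). The bound on $\ka$
in this second result does not depend on $N$.

\subsection{Synchronization of pulse-coupled oscillators}

Mirollo and Strogatz \cite{MS} proved that identical integrate-and-fire
oscillators with global excitatory coupling synchronize from almost all initial
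conditions. For a general PRC, Goel and Ermentrout \cite{GE} found the multipliers
of the one-cluster state. Unstable states can also dominate the long-time
behavior, as in slow switching between two-cluster states \cite{HMM,Kori} and in
networks with unstable attractors \cite{TWG}.

The closest work to ours is that of L\"ucken and Yanchuk \cite{LY1}, who introduced
the family $Z_\beta$. Here all multipliers of the one-cluster state equal one, and
quadratic terms make it unstable for large $N$. Their theorem states that for
$\beta\in(0,1)$ and $N$ above an unspecified bound there is a homoclinic orbit,
on which one oscillator separates from the other $N-1$. They remark that other very
unequal splittings into two clusters can be handled in the same way. Two-cluster
states are analyzed further in \cite{LY2}. Both papers report, on the basis of
simulations, that the homoclinic orbits attract typical initial conditions
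when $\beta<1/2$. Theorem~\ref{thm1} extends their theorem from a one-dimensional
invariant subspace to the whole phase space. Theorem~\ref{thm2} proves their
numerical observation in the parameter range given above.

Several tools are borrowed from elsewhere. Deducing almost global convergence from
an expanding density is the method of Rantzer \cite{Rantzer}. It was applied to
globally coupled phase oscillators in \cite{Kudeyt}, with densities found by
sum-of-squares programming. Our density is that of Dyson's circular ensemble
\cite{Dyson} with a negative exponent. It is suggested by the products of sines in
the theory of Watanabe and Strogatz \cite{WS} for sinusoidal coupling, where
majority clusters also play a special role. In the averaging argument we use the
phase variable of Abbott and van Vreeswijk \cite{AV}, and we replace jumps by
short flows in the manner of Marcus \cite{Marcus}.

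\subsection{System description}

The phases $\ph_1,\dots,\ph_N\in[0,2\pi]$ grow with unit speed. An oscillator
arriving at $2\pi$ emits a spike and restarts from $0$. The spike moves every other
phase by the map
\begin{equation}
\mu(\ph)=\ph+\ep Z(\ph),\qquad \ep=\ka/N,\quad \ka>0 .
\end{equation}
As in \cite{LY1}, oscillators that arrive together fire one after another with no
waiting time. The PRC $Z=Z_\beta$ of \cite{LY1} can be written as
\begin{equation}\label{prc}
Z=1-\cos\vartheta,\qquad \vartheta(\ph)=\ph-\delta q(\ph),\qquad
q(\ph)=\frac{\ph(2\pi-\ph)}{2\pi},\qquad \delta=1-2\beta .
\end{equation}
We extend $q$ and $Z$ periodically and write $\dd{x}$ for the distance from $x$
to $2\pi\mathbb Z$. The function $Z$ is smooth and unimodal on $[0,2\pi]$, both $Z$
and $Z'$ vanish at the endpoints, and $|Z'|\le2$. We always have $\ep<1/2$, so
$\mu$ is a diffeomorphism of the circle. Hence the cyclic order is preserved.
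Clusters, i.e.\ groups with equal phases modulo $2\pi$, neither split nor merge in
finite time.

Immediately before a spike, the state belongs to the $(N-1)$-dimensional simplex
$\Delta=\{2\pi=\ph_1\ge\ph_2\ge\dots\ge\ph_N\ge0\}$. After relabeling, the state
before the next spike is
\[
T(\ph)=\bigl(2\pi,\ \mu(\ph_3)+\tau,\ \dots,\ \mu(\ph_N)+\tau,\ \tau\bigr),
\qquad \tau=2\pi-\mu(\ph_2).
\]
This is a diffeomorphism of $\Delta$ with $|\det DT|=\prod_i\mu'(\ph_i)$, and $T^N$
is the return map of \cite{LY1}. The one-cluster state is represented by the set
$\cS$ of vertices of $\Delta$. We call $\ph\notin\cS$ \emph{homoclinic} if
$\dist(T^n\ph,\cS)\to0$ as $n\to\pm\infty$. The \emph{homoclinic set} $\Lambda$
consists of $\cS$ and all homoclinic states.

For a probability measure $\rho$ on the circle, put $z_k=\int e^{ikx}d\rho$ and
$R_k=|z_k|$. For the empirical measure of the phases, the $R_k$ are the usual order
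parameters, and $R_1=1$ exactly on $\cS$.

\section{All homoclinic orbits to the one-cluster state}

The size of the largest cluster alone decides whether a state is homoclinic. The
positions of the remaining oscillators do not matter. The critical fraction is
\[
p_\beta=\frac{\max\{\beta^2,(1-\beta)^2\}}{\beta^2+(1-\beta)^2}.
\]

\begin{theorem}\label{thm1}
Let $\beta\in(0,1)$, $\beta\ne1/2$, and $N\ge20\ka/|1-2\beta|$. A state
$\ph\notin\cS$ is homoclinic if and only if it has a cluster of $N_1\ge p_\beta N$
oscillators. In this case the phase of every other oscillator, measured from that
cluster, tends to $0^+$ in backward time and to $2\pi^-$ in forward time.

For $\beta=1/2$ and $N\ge20\ka$, a cluster with $N_1\ge N/2$ is necessary, and a
cluster with $N_1\ge e^{10\pi\ka/N}(N-N_1)$ is sufficient.
\end{theorem}

The case $N_1=N-1$ is the theorem of \cite{LY1}, now with an explicit bound on $N$.
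For $\beta\neq1/2$, the set $\Lambda$ is a union of faces of $\Delta$ of dimension
$\lfloor(1-p_\beta)N\rfloor$. For example, $\beta=0.3$, $\ka=0.5$ and $N=500$ give
dimension $77$.

The proof is given in Appendix~\ref{appA}. The difficulty is that the oscillators
outside the cluster can hold each other back. We show that there is a relative
phase $x^*$ such that the oscillators closest to it on either side are forced to
advance.

\section{Attraction by the homoclinic set}

\subsection{Intermittent synchronization of almost all orbits}

\begin{theorem}\label{thm2}
There is an absolute constant $c_0>0$ with the following property. Let
\[
1/3\le\beta<1/2,\qquad N\ge50,\qquad 0<\ka\le c_0(1-2\beta),
\]
and let $M$ be the set of states with a cluster of at least $0.82N-1$ oscillators.
Then $M\subset\Lambda$, and for Lebesgue almost every $\ph\in\Delta$:
\begin{itemize}
\item[(a)] $\dist(T^n\ph,M)\to0$ as $n\to\infty$, and so
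$\liminf_{t\to\infty}R_1(t)\ge3/5$;
\item[(b)] $\frac1t\int_0^tR_1(t')\,dt'\to1$ as $t\to\infty$;
\item[(c)] $R_1(t)$ does not converge to $1$.
\end{itemize}
\end{theorem}

Thus the excursions from synchrony never stop, but the fraction of time they take
tends to zero. The upper bound on $\beta$ cannot be raised. For $\beta>1/2$, even
$N$ and small $\ka$, each cluster of the symmetric two-cluster state receives the
spikes of the other at phases near $\pi$, where $0<\mu'<1$. This state is therefore
stable (cf.\ \cite[Sec.~6.1]{LY2}), and it does not belong to $\Lambda$.

In this section and in Appendices~\ref{appB} and~\ref{appC} we assume
$1/3\le\beta<1/2$, i.e.\ $0<\delta\le1/3$. The positive constants $c$, $C$ and those
implied by $O(\cdot)$ may change from line to line, but do not depend on $N$,
$\beta$, $\ka$ or the orbit.

\subsection{A volume that grows along orbits}

Consider on $\Delta$ the measure
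\[
d\nu=\prod_{i<j}\Bigl|\sin\frac{\ph_i-\ph_j}{2}\Bigr|^{-\alpha}d\ph,\qquad
\alpha=\frac{2A}{N-A},\qquad A=\frac{50}{41}.
\]
It is finite on compact subsets of $\Delta\setminus M$. Indeed, outside $M$ every
cluster has size $N_1<N/A-1=2/\alpha$. By the inequality of arithmetic and geometric
means, its singular factor satisfies
\[
\prod_{i<j\le N_1}|x_i-x_j|^{-\alpha}\le\frac1{N_1}\sum_i\prod_{j\ne i}
|x_i-x_j|^{-\alpha N_1/2},
\]
and the right-hand side is locally integrable in the phase differences.

For an orientation-preserving $C^1$ diffeomorphism $f$ of the circle, define
\[
\Gamma(f,\rho)=\int\log f'\,d\rho-A\iint\log
\left|\frac{\sin\frac12(f(x)-f(y))}{\sin\frac12(x-y)}\right|d\rho(x)\,d\rho(y),
\]
where the quotient means $f'(x)$ on the diagonal. This quantity vanishes for
rotations, and
\begin{equation}\label{cocycle}
\Gamma(g\circ f,\rho)=\Gamma(f,\rho)+\Gamma(g,f_*\rho).
\end{equation}
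Let $\rho_n$ be the empirical measure of $T^n\ph$, and put
$\Gamma_n=\Gamma(\mu,\rho_n)$. Separating the diagonal terms and using
$A=\alpha N/(2+\alpha)$, we find that the Jacobian of $T$ with respect to $\nu$ at
the point $T^n\ph$ equals
\begin{equation}\label{jac}
\exp\bigl(N(1+\alpha/2)\,\Gamma_n\bigr).
\end{equation}

Along the flow of a vector field $V$, the quantity $\Gamma$ changes at the rate
$G_V(\rho)=\iint k_V\,d\rho\,d\rho$, where $\rho$ is the current measure and
\[
k_V(x,y)=\frac{V'(x)+V'(y)}2-\frac A2\cot\frac{x-y}2\,\bigl(V(x)-V(y)\bigr).
\]
We average this rate over the position $z$ of the firing oscillator, and we also
introduce a measure of the distance from the uniform distribution:
\[
\cL_V(\rho)=\iiint k_V(x-z,y-z)\,d\rho(x)\,d\rho(y)\,d\rho(z),\qquad
E(\rho)=\sum_{k\ge1}\frac{R_k^2}{k^2}.
\]

The first of our two estimates says that the averaged rate is positive, except at
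synchrony and at the uniform distribution. It is proved in Appendix~\ref{appB}.

\begin{proposition}\label{pos}
Every probability measure $\rho$ satisfies
$\cL_Z(\rho)\ge c\delta\,(1-R_1^2)\,E(\rho)$.
\end{proposition}

The second estimate bounds the error of averaging in two ways, one for each of
these degenerate cases. It is proved in Appendix~\ref{appC}.

\begin{proposition}\label{avg}
For $\ka\le c$ there is a circle diffeomorphism $\Psi$ with $\Psi'=1+O(\ka)$ such
that, with $\tilde\rho_n=\Psi_*\rho_n$, every orbit and every finite interval $I$ of
integers satisfy
\begin{align}
\sum_{n\in I}\Gamma_n&\ge\ep\sum_{n\in I}
\bigl[\cL_Z(\rho_n)-C\ka\,(1-R_1(\rho_n)^2)\bigr]-C\ka,\label{avg1}\\
\sum_{n\in I}\Gamma_n&\ge\ep\sum_{n\in I}
\bigl[\cL_Z(\tilde\rho_n)-C\ka\,E(\tilde\rho_n)\bigr]-C\ka.\label{avg2}
\end{align}
\end{proposition}

\subsection{From growth of volume to attraction}

We now prove Theorem~\ref{thm2}. For $N\ge50$ and $1/3\le\beta<1/2$ we have
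$0.82N-1\ge4N/5\ge p_\beta N$. Hence $R_1\ge3/5$ on $M$, and Theorem~\ref{thm1} gives
$M\subset\Lambda$ if $c_0\le1$.

\paragraph*{Growth along every orbit.}
Put $w_n=\min\{E(\tilde\rho_n),1-R_1(\rho_n)^2\}$. This is a continuous function of
the state $T^n\ph$. It is positive outside $\cS$, since an atomic measure is not
uniform. Call an interval $I$ \emph{admissible} if $R_1(\rho_n)\ge1/4$ throughout
$I$, or $R_1(\rho_n)\le3/4$ throughout $I$. Use \eqref{avg1} in the first case,
where $E(\rho_n)\ge1/16$. Use \eqref{avg2} in the second, where
$R_1(\tilde\rho_n)\le3/4+O(\ka)$. For small $c_0$, Proposition~\ref{pos} gives
\begin{equation}\label{adm}
\sum_{n\in I}\Gamma_n\ge c\delta\ep\sum_{n\in I}w_n-C\ka
\qquad\text{for admissible } I .
\end{equation}

Divide an arbitrary interval, from left to right, into admissible pieces, each as
long as possible. A piece other than the last, together with the next index, contains
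a value $R_1<1/4$ and a value $R_1>3/4$. One spike changes $R_1$ by at most $2\ep$.
So the piece contains at least $c/\ep$ indices with $1/4\le R_1\le3/4$, and at these
$w_n\ge c$. The first term on the right of \eqref{adm} is then at least $c\delta$,
and half of it absorbs $C\ka$ when $c_0$ is small. Summing over the pieces, we
obtain \eqref{adm} for \emph{all} finite intervals, with a smaller $c$.

\paragraph*{Proof of (a).}
Let $B\subset\Delta\setminus M$ be compact, and let $B_\infty$ be the set of points of
$B$ with distinct phases that return to $B$ infinitely often. The $k$-th return map
is an injection of $B_\infty$ into itself. At each visit to $B$, the number $w_n$ is
bounded below by a positive constant depending on $B$. By \eqref{jac} and
\eqref{adm}, the $\nu$-Jacobian of the $k$-th return map tends to infinity with $k$,
uniformly on $B_\infty$. Since $\nu(B)<\infty$, this forces $\nu(B_\infty)=0$. So
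$B_\infty$ and its preimages under the iterates of $T$ have Lebesgue measure zero.
Exhausting $\Delta\setminus M$ by countably many sets $B$ proves (a).

\paragraph*{Proof of (b) and (c).}
By (a), every weak limit of the time averages along the orbit is a $T$-invariant
probability measure on $M\subset\Lambda$. Homoclinic states are not recurrent, so by
the Poincar\'e recurrence theorem this measure is carried by $\cS$. Hence the average
of $1-R_1$ over the first $n$ spikes tends to zero. Between spikes $R_1$ is constant.
Each interspike interval lasts at most $2\pi$, and $N$ successive ones last at least
$2\pi-2\ka$. This gives (b).

Finally, almost every state has distinct phases. By Lemma~\ref{nec} below, convergence
to $\cS$ requires a cluster of at least $N/5$ oscillators. This gives (c). \qed

\section{Conclusions}

For the PRCs \eqref{prc} with $\beta\ne1/2$ and $N\ge20\ka/|1-2\beta|$, the homoclinic
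set of the one-cluster state consists of the states with a cluster of at least
$p_\beta N$ oscillators. Its dimension grows linearly with $N$.

For $1/3\le\beta<1/2$, $N\ge50$ and $\ka\le c_0(1-2\beta)$, this set attracts almost
all initial conditions. In particular, splay states, stationary multi-cluster states
and chaotic sets away from $\Lambda$ cannot have basins of positive measure. A typical
orbit is synchronized for an asymptotically full fraction of the time, with infinitely
many interruptions.

We have not computed $c_0$. The simulations in \cite{LY1,LY2} suggest that the
attraction persists for $\beta<1/3$ and for stronger coupling. These cases remain open.

\appendix

\section{Appendix: Classification of homoclinic orbits}\label{appA}

\subsection{A large cluster is necessary}

The following lemma gives the necessary conditions in Theorem~\ref{thm1}.

\begin{lemma}\label{nec}
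Let $0<\beta<1$, $a_+=2\beta^2$ and $a_-=2(1-\beta)^2$. An orbit that tends to $\cS$ as
$n\to\pm\infty$ has a cluster of at least $Na_\pm/(a_++a_-)$ oscillators, respectively.
\end{lemma}

\begin{proof}
Here constants may depend on all parameters. Near zero, $Z'(x)=Q'(x)+O(x^2)$, where
$Q(x)=a_\pm x^2$ for $\pm x\ge0$. While the population stays in a short arc, represent
the phases by real numbers $x_1\ge\dots\ge x_N$ with fixed labels, and put $d=x_1-x_N$.
Let $m$ be the least integer with $a_-m>a_+(N-m)$, and suppose that $D=x_m-x_N>0$.

The spike of oscillator $j$ adds $\ep Z(x_i-x_j)=O(d^2)$ to $x_i$. Therefore $N$
successive spikes multiply $D$ by
\[
1+\ep\sum_j\frac{Q(x_m-x_j)-Q(x_N-x_j)}{D}+O(d^2).
\]
For $j\le m$ the summand equals $-a_-(D+2(x_j-x_m))$. For $j>m$ it is at most $a_+D$.
So the sum is at most
\[
-\bigl(a_-m-a_+(N-m)\bigr)D-2a_-(x_1-x_m)\le-cd ,
\]
and $D$ decreases as long as $d$ is small. This is incompatible with $d\to0$ in
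backward time. Hence such an orbit has $D=0$, which means a cluster of at least
$N-m+1=\lceil Na_-/(a_++a_-)\rceil$ oscillators.

The reflection $x\mapsto-x$ interchanges $a_+$ and $a_-$ and changes the sign of $\ep$.
The same computation then shows that the width of the leading
$\lceil Na_+/(a_++a_-)\rceil$ oscillators increases unless it is zero. This proves
the statement for forward time.
\end{proof}

\subsection{A function that measures progress}

Under the assumptions of Theorem~\ref{thm1} we have $\ep\le1/20$. Let $\ph^*$ be the
point where $Z$ takes its maximum $2$, and put
\[
H(x)=\max\{Z(-x),\ 2-Z(\ph^*+x)\}.
\]
Let $r=p_\beta/(1-p_\beta)$ if $\beta\ne1/2$, and $r=e^{10\pi\ep}$ if $\beta=1/2$.

\begin{lemma}\label{prog}
There is a continuous increasing function $F$ on $(0,2\pi)$ with
\[
F(\mu(x))\ge F(x)+1,\qquad \omega(x):=r-F(x)+F(x-\ep H(x))>0 .
\]
\end{lemma}

\begin{proof}
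We first show that
\begin{equation}\label{ratio}
e^{10\ep\dd y}H(y)/Z(y)<r\qquad\text{for almost all }y\in(0,2\pi).
\end{equation}
For $\beta=1/2$ this is clear, because $H=Z$. Let $\delta>0$. Both expressions in
$H(y)$ have the form $2\sin^2(v/2)$ with $v=\vartheta(y_0+y)-\vartheta(y_0)$, where
$y_0=-y$ or $y_0=\ph^*$. Now $q(x)$ is a concave increasing function of $\dd x$ that
vanishes at zero. So $|q(y_0+y)-q(y_0)|\le q(y)$, and
$\vartheta(y)\le v\le y+\delta q(y)<2\pi$. Since $\sin(x)/x$ decreases on $(0,\pi)$,
we get, with $h=q(y)/y=1-y/2\pi$,
\[
\frac{H(y)}{Z(y)}\le\Bigl(\frac{1+\delta h}{1-\delta h}\Bigr)^2\le r^{h}
\le r\,e^{-2|\delta|\dd y/\pi}.
\]
Here we used the convexity of $\operatorname{artanh}$ and
$\log r=4\operatorname{artanh}|\delta|\ge4|\delta|$. The final bound also holds for
$\delta<0$, because $Z_\beta(y)=Z_{1-\beta}(-y)$, and likewise for $H$. As
$10\ep\le|\delta|/2<2|\delta|/\pi$, this proves \eqref{ratio}.

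Next let $f=\sqrt{Z/2}$ or $f=\sqrt{H/2}$. Then $f$ is $1$-Lipschitz and
$0<f(x)\le\min\{1,\dd x\}$ on $(0,2\pi)$. If $|y-x|\le2\ep f(x)^2$, it follows that
$y\in(0,2\pi)$, $f(y)\ge0.9f(x)$, and
\begin{equation}\label{dist}
\Bigl|\log\frac{f(y)^2}{f(x)^2}\Bigr|\le\frac{4\ep f(x)}{0.9}
\le\frac{4\ep f(y)}{0.81}\le5\ep\dd y .
\end{equation}
Define $F$ by $F'(y)=e^{5\ep\dd y}/(\ep Z(y))$. On $[x,x+\ep Z(x)]$, estimate
\eqref{dist} gives $F'\ge1/(\ep Z(x))$. On $[x-\ep H(x),x]$, estimates \eqref{ratio}
and \eqref{dist} give $F'<r/(\ep H(x))$ almost everywhere. Integration yields both
claims.
\end{proof}

\subsection{A large cluster is sufficient}

Take a state with a maximal cluster of size $N_1\ge rN_2$, where $N_2=N-N_1\ge1$. Let
$2\pi>x_1\ge\dots\ge x_{N_2}>0$ be the other phases, measured from the cluster. When the
cluster fires, $x_i$ is replaced by $\mu^{N_1}(x_i)$. When oscillator $j$ fires, the
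cluster has phase $2\pi-x_j$, and so
\begin{equation}\label{kick}
x_i\mapsto x_i-\ep\bigl[Z(-x_j)-Z(x_i-x_j)\bigr]
\end{equation}
for all $i$, including $i=j$. Put $x^*=2\pi-\ph^*$. We call the spike of $j$
\emph{harmless} for $i$ if, at that moment, $x_j$ does not lie strictly between $x_i$
and $x^*$.

\paragraph*{Effect of harmless spikes.}
For a harmless spike, the bracket in \eqref{kick} is at most $H(x_i)$. To see this,
write $x=x_i$, $y=x_j$ and $\check Z(y)=Z(-y)$. The bracket is
$\check Z(y)-\check Z(y-x)$, and $\check Z$ increases on $[0,x^*]$ and decreases on
$[x^*,2\pi]$. There are three cases.
\begin{itemize}
\item If $y\le x\le x^*$ or $x^*\le x\le y$, the bracket is at most
$\check Z(y)\le\check Z(x)$.
\item Let $x<x^*\le y$. If $y-x\ge x^*$, the bracket is nonpositive. Otherwise
$\check Z(y-x)\ge\check Z(x^*-x)=Z(\ph^*+x)$.
\item Let $y\le x^*<x$. If $y-x+2\pi\le x^*$, the bracket is nonpositive. Otherwise
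$\check Z(y-x+2\pi)\ge\check Z(x^*-x+2\pi)=Z(\ph^*+x)$.
\end{itemize}

Divide time into rounds, numbered by $n\in\mathbb Z$. In each round the cluster fires
first, followed by the oscillators $1,\dots,N_2$. Let $\xi_j(n)$ be the value of $x_j$
just before its own spike in round $n$. The phase of the cluster increases during the
round, so $\xi_1(n)\ge\dots\ge\xi_{N_2}(n)$.

Follow $x_i$ from just before its own spike in round $n$ until just before the spike of
some $j\le i$ in round $n+1$. During this time the cluster fires once, and there are at
most $N_2$ other spikes. If all of these are harmless for $i$, then Lemma~\ref{prog} and
$N_1\ge rN_2$ show that at the end
\begin{equation}\label{gain}
F(x_i)\ge F(\xi_i(n))+\omega(\xi_i(n)).
\end{equation}

\paragraph*{No oscillator falls back across $x^*$.}
Let $L(n)$ be the number of $j$ with $\xi_j(n)\ge x^*$. We claim that $L(n+1)\ge L(n)$.
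Let $i=L(n)\ge1$. Its own spike is harmless for $i$. So are the spikes of all $j>i$ in
round $n$, for which $x_j\le\min\{x_i,x^*\}$. Now let $j\le i$, and assume inductively
that $\xi_{j'}(n+1)\ge x^*$ for all $j'<j$. The spikes of these $j'$ are harmless too,
since $x_{j'}\ge\max\{x_i,x^*\}$. By \eqref{gain}, just before the spike of $j$ we have
$\xi_j(n+1)\ge x_i>\xi_i(n)\ge x^*$. This proves the claim.

\paragraph*{Convergence.}
Suppose that $L(n+1)=L(n)=L$, and that $i\in\{L,L+1\}$, $1\le i\le N_2$. Between the two
spikes of $i$, each $j>i$ fires with $x_j\le\min\{x_i,x^*\}$, and each $j<i$ fires with
$x_j\ge\max\{x_i,x^*\}$. Hence \eqref{gain} gives
\begin{equation}\label{step}
F(\xi_i(n+1))\ge F(\xi_i(n))+\omega(\xi_i(n)).
\end{equation}
The monotone sequence $L(n)$ is constant near $+\infty$ and near $-\infty$. There the
sequence $\xi_i(n)$ in \eqref{step} is increasing. It cannot have a limit in $(0,2\pi)$,
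because $\omega$ is continuous and positive.

Near $+\infty$, the case $L<N_2$ is impossible, as $\xi_{L+1}$ would increase and stay
below $x^*$. So $L=N_2$ and $\xi_{N_2}(n)\to2\pi$. Near $-\infty$, the case $L\ge1$ is
impossible, as $\xi_L$ would have a limit in $[x^*,2\pi)$. So $L=0$ and $\xi_1(n)\to0$.
By the ordering, all $x_j$ have the same limits at the corresponding spikes. One spike
multiplies distances on the circle by at most $1+2\ep$, so the limits hold throughout the
rounds. This completes the proof of Theorem~\ref{thm1}. \qed

\section{Appendix: Positivity of the averaged rate}\label{appB}

\subsection{Fourier representation}

Let $V=\mathrm{const}-\sum_{m\ge1}(e_m\cos mx+c_m\sin mx)$ with $c_m,e_m=O(m^{-3})$. In
the sums below, $k,l\ge1$. The identity
\[
\frac12\cot\frac{x-y}2\,(e^{imx}-e^{imy})
=i\Bigl[\frac{e^{imx}+e^{imy}}2+\sum_{k+l=m}e^{ikx+ily}\Bigr]
\]
gives, with $B_{kl}=z_kz_l\bar z_{k+l}$,
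\begin{equation}\label{fourier}
\cL_V(\rho)=\sum_{m\ge1}c_m(A-m)R_m^2+A\sum_{k,l}\re\bigl[(c_{k+l}+ie_{k+l})B_{kl}\bigr].
\end{equation}
In the rest of this appendix $V=Z$. Put $\sigma=1-1/A=0.18$, and for $m\ge2$ let
\[
\gamma_m=-c_m,\quad \lambda_m=\frac{e_m}{\gamma_m},\quad W_m=\sum_{j\ge m}j\gamma_j,\quad
t_m=\sigma\Bigl[\frac m{m-1}+\frac{W_{m+1}}{m(m-1)\gamma_m}\Bigr].
\]

\begin{lemma}\label{coef}
For $0<\delta\le1/3$ and all $m\ge2$,
\[
\gamma_m\ge\delta m^{-3},\qquad \tfrac13<t_m<\tfrac23,\qquad
t_m^2-(1-2t_m)^2-\lambda_m^2\ge0.009 .
\]
\end{lemma}

\begin{proof}
Let $C_m$, $S_m$ and $\hat q_j(m)$ be the coefficients of $e^{imx}$ in the even functions
$\cos\delta q$, $\sin\delta q$ and $q^j$. By \eqref{prc},
\[
e_m=C_{m-1}+C_{m+1},\qquad \gamma_m=S_{m+1}-S_{m-1}.
\]
For $m\ge1$, direct integration gives
\[
\hat q_1(m)=-\frac1{\pi m^2},\qquad \hat q_2(m)=-\frac6{\pi^2m^4},\qquad
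\hat q_3(m)=\frac6{\pi m^4}\Bigl(1-\frac{15}{\pi^2m^2}\Bigr).
\]
For general $j$, substitute $x=\pi(1+v)$, so that $q=\frac\pi2(1-v^2)$, and integrate by
parts $j$ times. By Rodrigues' formula this produces the Legendre polynomial $P_j$, with
$\int_{-1}^1P_j^2=2/(2j+1)$. The Cauchy--Schwarz inequality then gives
$|\hat q_j(m)|\le j!\,m^{-j}(2j+1)^{-1/2}$. Summing the Taylor series, we obtain
\begin{align*}
|C_m|&\le\frac{\delta^2}{m^4}\Bigl[\frac3{\pi^2}+\frac{\delta^2}{3(1-\delta^2)}\Bigr]
\le\frac{0.35\,\delta^2}{m^4},\\
\Bigl|S_m+\frac\delta{\pi m^2}\Bigr|&\le\frac{\delta^3}{m^4}
\Bigl[\frac1\pi\Bigl|1-\frac{15}{\pi^2m^2}\Bigr|+\frac{\delta^2}{m\sqrt{11}\,(1-\delta^2)}\Bigr]
\le\frac{0.35\,\delta^3}{m^4}.
\end{align*}
Consequently $|\gamma_m/\gamma_m^0-1|\le\delta^2h_m$ and $|e_m|\le\delta h_m\gamma_m^0$, where
\[
\gamma_m^0=\frac{4\delta m}{\pi(m^2-1)^2},\qquad
h_m=\frac{0.35\pi}{2m}\Bigl(1+\frac{8m^2}{(m^2-1)^2}\Bigr).
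\]
The sequence $h_m$ decreases, and $h_2<1.253$, $h_3<0.39$, $h_4<0.216$. So
$|\gamma_m/\gamma_m^0-1|$ is at most $0.14$ for $m=2$, at most $0.044$ for $m\ge3$, and at
most $0.024$ for $m\ge4$. It follows that $\gamma_m\ge\delta m^{-3}$, $|\lambda_2|\le0.49$,
and $|\lambda_m|\le0.14$ for $m\ge3$.

Define $W_m^0$ from the numbers $\gamma_j^0$. Comparison with the telescoping sum
$\sum_{j>m}(j^2-1)^{-1}$ gives
\[
\Bigl(1+\frac1{2m}\Bigr)\Bigl(1-\frac1{m^2}\Bigr)\le
\frac{W^0_{m+1}}{m(m-1)\gamma_m^0}\le1+\frac1{2m}\le\frac54 .
\]
The left-hand side is $15/16$ for $m=2$ and at least $1$ for $m\ge3$. Therefore
\begin{gather*}
0.5<0.18\Bigl(2+\frac{15}{16}\cdot\frac{0.956}{1.14}\Bigr)\le t_2
\le0.18\Bigl(2+\frac54\cdot\frac{1.044}{0.86}\Bigr)<\frac23,\\
0.348<0.18\Bigl(1+\frac{0.976}{1.044}\Bigr)\le t_m
\le0.18\Bigl(\frac32+\frac54\cdot\frac{1.024}{0.956}\Bigr)<\frac23\qquad(m\ge3).
\end{gather*}
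The function $t^2-(1-2t)^2=(3t-1)(1-t)$ increases for $t\le2/3$. It remains to note that
both $0.25-0.49^2$ and $0.044\cdot0.652-0.14^2$ exceed $0.009$.
\end{proof}

\subsection{Decomposition into nonnegative terms}

We now prove Proposition~\ref{pos}. Writing $m=k+l$, we claim that
\begin{equation}\label{decomp}
\cL_Z(\rho)=A\sum_{k,l}\gamma_m\,\Phi_{kl},
\end{equation}
where
\[
\Phi_{kl}=t_m\frac{R_k^2+R_l^2}2+(1-t_m)R_m^2-\re B_{kl}-\lambda_m\im B_{kl}.
\]
All sums converge absolutely, and the terms with $B_{kl}$ agree with \eqref{fourier}. For
the other terms, note that $t_m\gamma_m=Y_m-Y_{m+1}$ with $Y_m=\sigma W_m/(m-1)$. For
$m\ge2$, the coefficient of $R_m^2$ in $\sum\gamma_{k+l}\Phi_{kl}$ is therefore
\[
Y_{m+1}+(m-1)(\gamma_m-Y_m+Y_{m+1})=(m-1-\sigma m)\gamma_m=c_m(A-m)/A .
\]
The coefficient of $R_1^2$ is $Y_2=\sigma W_2$. This equals $c_1(A-1)/A$, because $Z'(0)=0$
means $\sum mc_m=0$. So \eqref{decomp} holds.

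Fix $k,l$, and write $t=t_m$, $\lambda=\lambda_m$, $u=(R_k^2+R_l^2)/2$ and $v=R_kR_l\le u$.
The Cauchy--Schwarz inequality for the covariance of $e^{ikx}$ and $e^{ilx}$ gives
\[
|z_m-z_kz_l|^2\le(1-R_k^2)(1-R_l^2)\le(1-v)^2 .
\]
Thus $z_kz_l=v\zeta$ and $z_m=(v+\chi)\zeta$ with $|\zeta|=1$ and $|\chi|\le1-v$. Then
$B_{kl}=v(v+\bar\chi)$, and Lemma~\ref{coef} yields
\begin{align*}
\Phi_{kl}&=t(u-v)+tv(1-v)+v\bigl[(1-2t)\re\chi+\lambda\im\chi\bigr]+(1-t)|\chi|^2\\
&\ge t(u-v)+\Bigl(t-\sqrt{(1-2t)^2+\lambda^2}\Bigr)v(1-v)\ \ge\ c\,(u-v^2).
\end{align*}
Since $2(u-v^2)=R_k^2(1-R_l^2)+R_l^2(1-R_k^2)$, we obtain
\[
\cL_Z(\rho)\ge c\delta\sum_{k\ge1}\frac{R_k^2}{k^3}\sum_{l=1}^{2k}(1-R_l^2).
\]
Finally, $1-R_l^2=2\iint\sin^2\frac{l(x-y)}2\,d\rho\,d\rho$ and
$|\sin x|\le|\sin lx|+|\sin(l+1)x|$. Hence
$(1-R_l^2)+(1-R_{l+1}^2)\ge(1-R_1^2)/2$, and the inner sum is at least $k(1-R_1^2)/2$. \qed

\section{Appendix: Averaging uniformly in the population size}\label{appC}

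Here we prove Proposition~\ref{avg}. We use two properties of the kernels.

\smallskip\noindent
(K1) If $V$ is periodic with Lipschitz derivative, then $k_V$ is Lipschitz on the torus.
This follows from the formula
\[
\frac12\cot\frac{x-y}2\,(V(x)-V(y))=\frac{x-y}2\cot\frac{x-y}2\int_0^1V'(y+v(x-y))\,dv ,
\]
used for $|x-y|\le3\pi/2$. Moreover, $k_V(x+\theta,y+\theta)$ has mean zero in $\theta$.

\smallskip\noindent
(K2) If in addition $V\in C^3[0,2\pi]$ and $V(0)=V'(0)=0$, then on the open square
$(0,2\pi)^2$ the second derivatives of $k_V$ are $O(1/d)$, where $d=\dd x+\dd y$. For
$|x-y|\le3\pi/2$ they are bounded, by the same formula. Otherwise $d=2\pi-|x-y|$, and for
$j\le2$ the $j$-th derivatives of the cotangent and of $V(x)-V(y)$ are $O(d^{-1-j})$ and
$O(d^{2-j})$, respectively.

\subsection{The estimate adapted to the one-cluster state}

We have $|Z'(x)|\le C\dd x$ and $|Z(x)-Z(y)|\le C\dd{x-y}(\dd x+\dd y)$. Taylor's formula
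gives
\[
\Gamma(\mu,\rho)=\ep G_Z(\rho)+O\Bigl(\ep^2\int\dd x^2d\rho\Bigr),
\]
and in particular $\Gamma_n=O(\ep)$.

Consider $N$ successive spikes, starting with spike $n$ from the phases $x_1,\dots,x_N$.
Each oscillator fires once, and distances grow at most by the factor $e^{2\ka}$. In the
frame rotating with unit speed, oscillator $i$ thus moves by at most
$C\ep\sum_j\dd{x_i-x_j}^2$. The mean of this bound over $i$ is $O(\ka(1-R_1^2))$. By (K1),
replacing all positions by the initial ones gives
\[
\sum_{j=0}^{N-1}\Gamma_{n+j}=\ka\,\cL_Z(\rho_n)+O\bigl(\ka^2(1-R_1(\rho_n)^2)\bigr).
\]
Sum over $n\in I$ and divide by $N$. The left-hand side becomes
$\sum_{n\in I}\Gamma_n+O(\ka)$, and \eqref{avg1} follows.

\subsection{The estimate adapted to the splay state}

\paragraph*{New phase and time.}
For small $\ka$, choose $J\in[1/2\pi,1/\pi]$ so that
\[
\Psi(\ph)=2\pi J\int_0^\ph\frac{dx}{1+\ka JZ(x)}
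\]
satisfies $\Psi(2\pi)=2\pi$. Then $\Psi'=1+O(\ka)$, and so $\Gamma(\Psi,\cdot)=O(\ka)$. The
function $V=(\Psi'Z)\circ\Psi^{-1}$ vanishes with its derivative at both endpoints, and
$V-Z=O(\ka)$ in $C^3[0,2\pi]$. Hence the Fourier coefficients of $V-Z$ are $O(\ka m^{-3})$.
From \eqref{fourier} and $|B_{kl}|\le R_k^2+R_l^2$ we get
\begin{equation}\label{VZ}
\cL_V(\rho)=\cL_Z(\rho)+O(\ka E(\rho)).
\end{equation}

With the phase $y=\Psi(\ph)$ and the time $2\pi Jt$, the motion between spikes has velocity
$1-\ka V(y)/2\pi$. Replace each spike by the deformation $\ph\mapsto\ph+v\ep Z(\ph)$,
$0\le v\le1$, carried out in an inserted time interval of length $1/N$. In the resulting
time $s$, all phases obey
\begin{equation}\label{ode}
dy/ds=a(s)+\ka\,b(s)V(y)+\ka\ep\,U_s(y).
\end{equation}
Between spikes, $a=1$, $b=-1/2\pi$ and $U_s=0$. During spikes, $a=0$ and $b=1$, while $U_s$
is bounded in $C^2[0,2\pi]$ and vanishes with its derivative at the endpoints.

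Let $s=0$ be the start of spike $n$, and $s=S\le C$ the start of spike $n+N$. Let $f_s$ be
the flow of \eqref{ode}, lifted to $\mathbb R$. Put $\rho=\tilde\rho_n$ and
$\rho^s=(f_s)_*\rho$. By \eqref{cocycle},
\begin{equation}\label{round}
\sum_{j=0}^{N-1}\Gamma_{n+j}+\Gamma(\Psi,\rho_{n+N})-\Gamma(\Psi,\rho_n)
=\ka\int_0^S\bigl[b\,G_V(\rho^s)+\ep\,G_{U_s}(\rho^s)\bigr]ds .
\end{equation}

\paragraph*{The mean phase.}
Let $y_i\in[0,2\pi]$ be the initial phases, and $\beta_*(s)$ the time spent in spikes up to
$s$. Define
\[
u(s)=\frac12+\beta_*(s)-\frac1{2\pi N}\sum_if_s(y_i),\qquad
\ell=|u(0)|+\|u\|,\qquad \eta(s)=\ka\,(|u(s)|+\ell),
\]
where $\|\cdot\|$ is the norm of $L^2(0,S)$. Between spikes and at the start of each spike,
$u$ is the mean of $1/2-y/2\pi$ over the current phases $y\in[0,2\pi]$. In particular, $u$ is
bounded, and its value $u_j$ at the start of spike $j$ does not depend on the choice of $n$.
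By \eqref{ode},
\begin{equation}\label{uprime}
u'=b\,\Bigl(1-\frac\ka{2\pi}\int V\,d\rho^s\Bigr)+O(\ka\ep).
\end{equation}
So $1/2\le u'\le2$ during each of the $N$ spikes. Integrating $u^2$ over them gives
\begin{equation}\label{samples}
\frac1{N^2}+\frac1N\sum_{j=0}^{N-1}u_{n+j}^2\le C\|u\|^2,
\qquad\text{and hence}\quad\ep\le C\ka\ell .
\end{equation}

\paragraph*{Comparison with a rigid rotation.}
We have $\log f_s'(y)=\ka\int_0^sb(s')V'(f_{s'}(y))\,ds'+O(\ka\ep)$. The functions
$V'(f_s(y))$ and $\int V d\rho^s$ are uniformly Lipschitz in $s$. Expressing $b$ by
\eqref{uprime} and integrating by parts, we find
\[
f_s'=1+O(\eta(s)).
\]
Define $\theta(s)$ by $f_s(-\theta(s))=0$. The velocity \eqref{ode} at $y=0$ equals $a$, so
$\theta'=a(1+O(\eta))$. Moreover, $\theta(0)=0$, $\theta(S)=2\pi$, and $\theta=2\pi-y_i$
during the spike of oscillator $i$.

Let $\bar\rho^s$ be the rotation of $\rho$ by $\theta(s)$. Then $\rho^s$ is the image of
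$\bar\rho^s$ under $\Theta_s(y)=f_s(y-\theta(s))$. This map fixes the threshold, so
\begin{equation}\label{Theta}
|\Theta_s(y)-y|\le C\eta(s)\dd y .
\end{equation}
The counterpart of $u$ for the rigid motion is $\bar u=u(0)+\beta_*-\theta/2\pi$. It satisfies
\[
\bar u=u+O(\eta),\qquad \bar u'=b+O(\eta),\qquad \bar u(0)=\bar u(S)=u(0).
\]
It follows that $\|\bar u\|\le C\ell$ and $\eta(S)+\|\eta\|\le C\ka\ell$. Between spikes,
$\bar u=\sum_k\im(z_ke^{ik\theta})/(\pi k)$, and therefore
\begin{equation}\label{pars}
\int_0^{2\pi}\bar u^2\,d\theta=E(\rho)/\pi,\qquad E(\rho)\le C\ell^2 .
\end{equation}
Up to reflection, this function of $\theta$ is a primitive of $\rho$ minus the uniform measure.
The functionals $G_V$ and $G_{U_s}$ have Lipschitz kernels and vanish at the uniform measure,
by (K1). So they are $O(\sqrt{E(\rho)})=O(\ell)$ at $\bar\rho^s$, and $O(\ell+\eta)$ at $\rho^s$.
With \eqref{samples}, this gives
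\begin{equation}\label{Uterm}
\int_0^S\ep\,G_{U_s}(\rho^s)\,ds=O(\ka\ell^2).
\end{equation}

\paragraph*{The main term.}
Put $g=G_V(\rho^s)$ and $\bar g=G_V(\bar\rho^s)$, and split
\[
\int_0^Sbg\,ds=\int_0^S\bar u'\bar g\,ds+\int_0^S(b-\bar u')g\,ds+\int_0^S\bar u'(g-\bar g)\,ds .
\]
In the first integral, the spikes contribute exactly $\cL_V(\rho)$. The remaining part is
$-\frac1{2\pi}\int_0^{2\pi}\bar g\,d\theta=0$, by (K1). The second integral is
$O(\int\eta(\ell+\eta)\,ds)=O(\ka\ell^2)$.

For the third integral, introduce
\[
P(\rho)=\iint(\partial_x+\partial_y)k_V\,d\rho\,d\rho,\qquad
X(s)=\iint\bigl(V(x)\partial_x+V(y)\partial_y\bigr)k_V\,d\rho^s d\rho^s .
\]
By (K2) and $|V(x)|\le C\dd x^2$, the kernel of $X$ has bounded gradient on the open square.
Its boundary values on opposite edges agree. So it is Lipschitz on the torus, and $X$ is bounded
and Lipschitz in $s$. Between spikes no oscillator is at the threshold, $P$ is bounded, and
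(K2) and \eqref{Theta} give $P(\rho^s)-P(\bar\rho^s)=O(\eta)$. Now
\[
g'=aP(\rho^s)+\ka bX+O(\ka\ep),\qquad \bar g'=\theta'P(\bar\rho^s),
\]
where the terms with $P$ are absent during spikes. Thus $(g-\bar g)'=\ka\bar u'X+O(\eta)$.
Also, $g-\bar g$ vanishes at $s=0$ and is $O(\ka\ell)$ at $s=S$. Two integrations by parts give
\[
\int_0^S\bar u'(g-\bar g)\,ds=-\ka\int_0^S\bar u\bar u'X\,ds+O(\ka\ell^2)
=\frac\ka2\int_0^S\bar u^2X'\,ds+O(\ka\ell^2)=O(\ka\ell^2).
\]
Together with \eqref{VZ}, \eqref{pars} and \eqref{Uterm}, this shows that the right-hand side of
\eqref{round} equals
\begin{equation}\label{oneround}
\ka\,\cL_Z(\tilde\rho_n)+O(\ka^2\ell_n^2),
\end{equation}
where we now write $\ell_n$ for $\ell$.

\paragraph*{Summation.}
Since $\int_0^S\bar u^2\bar u'\,ds=0$, the integral of $\bar u^2$ over the spikes equals
$\frac1{2\pi}\int\bar u^2d\theta$. By \eqref{pars}, $\|\bar u\|^2\le CE(\tilde\rho_n)$. As
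$\|u-\bar u\|\le C\ka\ell_n$, we obtain for small $\ka$
\[
\|u\|^2\le C\bigl(E(\tilde\rho_n)+\ka^2u_n^2\bigr).
\]
Insert this into \eqref{samples} and sum over $n\in I$. Because $|u_n|\le1/2$, the ends of $I$
contribute $O(N)$, and
\[
\sum_{n\in I}u_n^2\le C\sum_{n\in I}E(\tilde\rho_n)+C\ka^2\sum_{n\in I}u_n^2+CN .
\]
For small $\ka$ it follows that $\sum_{n\in I}\ell_n^2\le C\sum_{n\in I}E(\tilde\rho_n)+CN$.

Finally, sum \eqref{round} over $n\in I$ and divide by $N$. The terms with $\Psi$ telescope, so
the left-hand side becomes $\sum_{n\in I}\Gamma_n+O(\ka)$. Using \eqref{oneround} on the
right-hand side proves \eqref{avg2}. \qed

\end{document}
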